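# Gradient-only methods that beat gradient descent in dimensions three and four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimality condition of a nonconvex minimization problem with Lipschitz gradient when only the gradient can be evaluated. Gradient descent reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, and no deterministic gradient-only method has a better order. Randomized improvements were known in dimensions one and two. For functions bounded below, given a Lipschitz constant and a bound on the initial gap, we construct randomized gradient-only methods that succeed with probability at least $2/3$ after $\tilde O(\varepsilon^{-9/5})$ evaluations in $R^3$ and $O(\varepsilon^{-2+c})$ evaluations in $R^4$. Here $c>0$ is a small absolute constant. On a cube of any fixed dimension $n\ge3$ we obtain the exponent $6n(n-1)/(3n^2+9n-14)$. This is smaller than the exponent of the cut and flow method, which uses function values.

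**Keywords:** optimality condition; gradient-only method; randomized algorithm; evaluation complexity; fractal percolation

## 1 Introduction

Let $f:R^n\to R$ be bounded below, with a Lipschitz continuous gradient $g$. We are concerned with computing a point $x$ that satisfies

$$\|g(x)\|\le\varepsilon \tag{1}$$

when $g$ can be evaluated and $f$ cannot.

Huang and Liu [1], following Dong [2], adapted the Dai-Kou conjugate gradient methods [3] to this situation by using a line search that tests only directional derivatives. Their aim was to discard function values without losing the efficiency of the original methods. The main difficulty is to know that a long step has lowered $f$. In [1, Lemma 3.3] this is deduced from monotonicity of $g$ along the step. Without monotonicity, short gradient steps are still safe, and they solve (1) in $O(\varepsilon^{-2})$ evaluations. We ask whether a gradient-only method can guarantee more.

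The answer is negative if the dimension is unrestricted [4]. Chewi, Bubeck and Salim [5] showed that it is negative for deterministic methods already when $n=1$, whereas a randomized method then needs only $O(\varepsilon^{-1})$ evaluations. They conjectured that this advantage disappears when $n=2$. Zhou, Sugiyama and Suzuki [6] refuted the conjecture with the bound $\tilde O(\varepsilon^{-4/3})$. For $n\ge3$ their gradient-only methods match the exponents of earlier trapping methods that use function values, and on $R^n$ those exponents do not improve on gradient descent. Trapping methods were developed by Vavasis [7], Bubeck and Mikulincer [8], and Hollender and Zampetakis [9].

More recently, the preprint [10] studied the optimality of gradient descent in fixed dimension when values are available. It reports tight lower bounds for deterministic methods when $n\ge4$ and, up to logarithms, for randomized methods when $n\ge6$. To our knowledge, no gradient-only method was known to improve on the exponent 2 in any dimension $n\ge3$.

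We prove that randomized gradient-only methods attain the following bounds, where $\tilde O$ hides logarithmic factors.

- On a cube of fixed dimension $n\ge3$, a first-order stationary point is found in $\tilde O(\varepsilon^{-\theta_n})$ evaluations (Theorem 3.1), where
$$\theta_n=\frac{6n(n-1)}{3n^2+9n-14}. \tag{2}$$
- In $R^3$, problem (1) is solved in $\tilde O(\varepsilon^{-9/5})$ evaluations (Theorem 3.2).
- In $R^4$, it is solved in $O(\varepsilon^{-2+c})$ evaluations for an absolute constant $c>0$ (Theorem 3.3).

Several ingredients are known. Differences of $f$ are estimated by stratified quadrature [11], whose exponent $4/3$ also appears in [6]. Sampling before descending is due to Aldous [12], and uniform sampling of a grid is used in [10]. The last phase of our cube method follows cut and flow [8]. The second moment estimate for percolation on a tree is classical [13].

The obstacle is that scattered sample points are expensive to compare through gradients. On the cube we overcome it by sampling a random fractal of dimension $4/3$, and by exploring only the boundaries of regions where low points accumulate. In $R^4$ we show that a failed search forces a large sublevel set, which then serves as a target for a search on a larger scale. After five repetitions of this argument, the sublevel set would be larger than the cube containing it.

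Section 2 describes the algorithms and Section 3 proves the bounds. Section 4 compares the exponents with earlier ones, and Section 5 lists what remains open.

## 2 Algorithms

Let $X$ be $R^n$ or a cube of side $D$, let $\Pi$ be the projection onto $X$, and let $L$ be a Lipschitz constant of $g$. All cubes have sides parallel to the axes. A point $x\in X$ is *$\varepsilon$-stationary* if

$$L\|x-\Pi(x-g(x)/L)\|\le\varepsilon .$$

For $X=R^n$ this is (1), and we are given $x_0$ and $\Delta\ge f(x_0)-\inf f$. Put

$$N=LD/\varepsilon,\qquad T=L\Delta/\varepsilon^2 .$$

After replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$, we have $L=\varepsilon=1$. The cube then has side $N$, and the gap on $R^n$ is at most $T$. We use this normalization from now on. A *gradient step* is the map $x\mapsto\Pi(x-g(x))$. Every algorithm stops as soon as a gradient step reveals that its starting point is stationary.

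Set $J=\lceil\log_2N\rceil+1$ for the cube method and $J=\lceil\log_2T\rceil+1$ for the method in $R^4$.

### 2.1 Comparing values by means of gradients

Let $C$ be a cube with centre $o$. Its *dyadic cubes* are the closed cubes obtained by repeated bisection of all sides, including $C$ itself. Fix $s=2^{-j}\operatorname{side}(C)$ with $0\le j<J$. Dyadic cubes of side $s$ are called *cells*, and a dyadic cube of side $us$ has *size* $u$. The *weight* of a family $\mathcal F$ of cells is

$$W(\mathcal F)=\sum_P\operatorname{size}(P)^{4/3},$$

where $P$ runs over the dyadic cubes that contain a member of $\mathcal F$. Put $a=ns^2$.

**Algorithm 2.1** (evaluation of a cell $Q$)

- Step 0. List the dyadic cubes containing $Q$, from $C$ down to $Q$. Join the centres of consecutive cubes by a *link*, whose size is that of the smaller cube. Join the centre of $Q$ to each vertex of $Q$ by a link of size 1.
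- Step 1. For each link $[x,y]$ of size $u$ that has not been treated before, set $h=\lceil nJu^{4/3}\rceil$. Draw independent uniform numbers $t_i\in[(i-1)/h,i/h]$ and store
$$\frac1h\sum_{i=1}^h g\bigl(x+t_i(y-x)\bigr)^T(y-x). \tag{3}$$
- Step 2. For each vertex of $Q$, add the stored numbers along the links from $o$ to that vertex. Return the smallest sum $F(Q)$ and a vertex $v(Q)$ attaining it.

### 2.2 The method on a cube

Let $n\ge3$, $C=X$, $x_0\in X$, $\alpha=n-4/3$ and $B=N^{\theta_n}$. Let $R$ and $K$ be the largest powers of two not exceeding $B^{1/(n-1)}$ and $N/\sqrt B$, respectively, and put $s=N/K$. By (2), $N/\sqrt B=B^{(6n-7)/(3n(n-1))}$. Hence

$$R\le K,\qquad a=O(B),\qquad R^{n-1}\le B,\qquad K^nR^{-\alpha}=O(B). \tag{4}$$

A *percolation sample* is generated as follows. Keep all dyadic cubes of size $R$. Then keep each child of a kept cube independently with probability $2^{-\alpha}$, down to size 1. The sample consists of the kept cells.

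To *descend* means to choose an evaluated cell $Q$ with the least $F(Q)$ and take $\lceil14a\rceil$ gradient steps from $v(Q)$. The end point is denoted by $z$.

**Algorithm 2.2**

- Step 1. Evaluate a cell containing $x_0$ and all cells of $3(2J+1)$ independent percolation samples. Let $F_1$ be the least value of $F$ obtained. Call an evaluated cell *low* if $F(Q)\le F_1-3a$.
- Step 2. Descend. Evaluate and *mark* a cell containing $z$.
- Step 3. Call a dyadic cube of size $u$ *full* if it contains at least $u^\alpha$ marked cells. Evaluate every cell that meets the boundary of a full cube. If some low cell lies in no full cube, mark one such cell and repeat Step 3.
- Step 4. Descend. Let $P$ be a full cube containing $z$.
- Step 5. Evaluate a cell containing $z$ and all cells that meet the boundary of a child of $P$. Descend, replace $P$ by a child containing the new point $z$, and repeat Step 5.

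If an instruction cannot be carried out, the algorithm reports failure.

### 2.3 The method in $R^4$

Let $M=T^\gamma$, where $\gamma>0$ is the absolute constant of Lemma 3.7. A triple $(r,\tau,m)$ is *admissible* if:

- $r$ is a power of two in $[1,T/8]$;
- $\tau$ is a power of four in $[\max\{M,64\},T]$;
- $m$ is zero or a power of two in $[1,T]$.

There are $O(J^3)$ admissible triples.

**Algorithm 2.3** (probe at $x$ with parameters $(r,\tau,m)$)

- Step 0. Let $C$ be the cube with centre $x$ and side $8r$. If $m=0$, draw $t$ uniformly from $[2r,3r]$ and put $Y=\{y:\|y-x\|_\infty=t\}$. Otherwise let $Y$ consist of $m$ independent uniform points of $C$. Set $s=8r$ and $\mathcal F=\{C\}$.
- Step 1. If $W(\mathcal F)>\tau/M$, *abort*. Otherwise evaluate $\mathcal F$ by Algorithm 2.1, with cell side $s$ and fresh estimates.
- Step 2. If some $Q\in\mathcal F$ satisfies $F(Q)+4s^2+\|v(Q)-x\|/4\le-\tau/2$, return $v(Q)$. Otherwise, if $s\le\sqrt\tau/8$, end without a result.
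- Step 3. Discard the members of $\mathcal F$ with $F(Q)>4s^2$, and then halve $s$. Replace $\mathcal F$ by those children of its remaining members that lie within distance $s$ of $Y$. Go to Step 1.

**Algorithm 2.4**

- Step 0. Set $k=0$.
- Step 1. If $\|g(x_k)\|\le1$, stop.
- Step 2. Choose uniformly among the admissible triples and one extra symbol. For a triple $(r,\tau,m)$, run its probe at $x_k$ with probability $M/\tau$. For the extra symbol, with probability $T^{-1/2}$ take $\lceil\sqrt T\rceil$ trial gradient steps from $x_k$. These steps are discarded unless they reveal a stationary point.
- Step 3. If a probe returned a point, let $x_{k+1}$ be that point. Otherwise put $x_{k+1}=x_k-g(x_k)$. Set $k:=k+1$ and go to Step 1.

## 3 Convergence analysis

**Assumption 1** The function $f$ is continuously differentiable, and $g$ is $L$-Lipschitz continuous on $X$. If $X=R^n$, then $f(x_0)-\inf f\le\Delta$. The constants $L$ and, when needed, $\Delta$ are known.

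Constants in $O(\cdot)$ depend only on $n$. We may suppose that $N$ and $T$ exceed any fixed constant. Indeed, for bounded $T$ gradient descent takes $O(1)$ steps. For bounded $N$ a grid of $O(1)$ points contains a stationary point, because $x-\Pi(x-g(x))$ is Lipschitz and vanishes at a minimizer.

### 3.1 Basic estimates

The *gradient path* from $x$ is the polygon through successive gradient steps, ended at the first stationary iterate.

**Lemma 3.1** *Each step of a gradient path has length greater than 1. The point $y$ at arc length $\ell$ from the starting point $x$ satisfies $f(y)\le f(x)-\ell/2$.*

*Proof* Let $p=\Pi(x-g(x))-x$. If $x$ is not stationary, then $\|p\|>1$. The projection inequality gives $g(x)^Tp\le-\|p\|^2$. Thus, for $0\le t\le1$,

$$f(x+tp)\le f(x)-t\|p\|^2+t^2\|p\|^2/2\le f(x)-t\|p\|/2 .$$

Summing over the steps proves the lemma. □

For the analysis, define the *ideal run* of an algorithm as follows. Whenever a number (3) differs from $f(y)-f(x)$ by more than $s^2/J$, it is replaced by that exact difference.

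**Lemma 3.2** *Evaluating a family $\mathcal F$ takes $O(JW(\mathcal F))$ gradient evaluations. With probability at least $0.99$, the actual and ideal runs agree during their first $2^{3J}$ evaluations. In an ideal run every evaluated cell satisfies*

$$f(v(Q))-a\le f(o)+F(Q)\le\min_Qf+a. \tag{5}$$

*Proof* Each dyadic cube accounts for $O(1)$ links, which gives the cost.

A link of size $u$ has length $\ell=\sqrt n\,us/2$. The sum (3) has expectation $f(y)-f(x)$. Its $h$ terms, including the factor $1/h$, are independent, and each ranges over an interval of length at most $\ell^2/h^2$. By Hoeffding's inequality, its error exceeds $s^2/J$ with probability at most

$$2\exp\bigl(-2s^4h^3/(J^2\ell^4)\bigr)\le2e^{-32nJ}.$$

A union bound gives the second assertion.

A chain contains at most $J$ links, so in an ideal run each sum in Step 2 of Algorithm 2.1 has error at most $s^2$. This gives the first inequality in (5). Next, for $y\in Q$, choose a random vertex $V$ of $Q$ with mean $y$. Then

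$$\mathbb E f(V)\le f(y)+\tfrac12\mathbb E\|V-y\|^2\le f(y)+ns^2/8 .$$

Since $s^2+ns^2/8\le a$, the second inequality follows. □

All lemmas below concern ideal runs.

### 3.2 The cube and $R^3$

Call a family of cells *sparse* if each dyadic cube of size $u$ contains at most $2u^\alpha$ of its members. In Algorithm 2.2 a cell is marked only when no cube containing it is full. Hence the marked cells always form a sparse family. In this subsection we normalize $f(o)=0$.

Let $F_*$ be the least value of $F$ when a descent begins. By (5) and Lemma 3.1, the descent starts at a value at most $F_*+a$. Unless the algorithm stops, it ends with

$$f(z)<F_*-6a,\qquad\text{whereas } f\ge F_*-a\text{ on every cell evaluated so far.} \tag{6}$$

In particular, the first marked cell has $F<F_1-5a$. Thus all marked cells are low.

**Lemma 3.3** *With probability at least $0.95$, fewer than $R^\alpha$ cells are ever marked.*

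*Proof* Fix a sparse family $\mathcal I$ with at least $R^\alpha$ members. Let $Z$ count its members in one percolation sample, so that $\mathbb EZ=|\mathcal I|R^{-\alpha}\ge1$. Two cells whose smallest common dyadic cube has size $u$ are both kept with probability $R^{-\alpha}\min\{u,R\}^{-\alpha}$. By sparseness,

$$\mathbb EZ^2\le\mathbb EZ\,(2J+\mathbb EZ).$$

The Cauchy-Schwarz inequality gives $\Pr(Z>0)\ge1/(2J+1)$. So Step 1 evaluates a member of $\mathcal I$ with probability at least $1-e^{-3}>0.95$.

If no such family exists, the lemma is immediate. Otherwise choose one that minimizes $\mu(\mathcal I)=\max_{Q\in\mathcal I}\min_Qf$. This choice depends only on $f$. If Step 1 evaluates one of its members, then $\mu(\mathcal I)\ge F_1-a$ by (5). Every marked cell has $\min_Qf\le F_1-2a$. By minimality of $\mu(\mathcal I)$, there are fewer than $R^\alpha$ marked cells. □

**Lemma 3.4** *Algorithm 2.2 stops after at most $J$ executions of Step 5, at a stationary point $x$ with $f(x)\le f(x_0)+2a$.*

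*Proof* Every descent starts at a value at most $F_1+a\le f(x_0)+2a$, which gives the last assertion.

Step 3 ends because there are finitely many cells. Let $U$ then be the union of the full cubes. It contains every low cell. The descent in Step 4 therefore starts in $U$, at a value below $F_1-4a$.

Suppose that a point $y$ of this descent belongs to a full cube $P$. A cell containing $y$ either lies in $P$ or meets $\partial P$. In the latter case it has been evaluated, it is low by (5), and so it lies in $U$. Thus $U$ is a neighbourhood of $y$ relative to $X$. Since $U$ is closed and the path is connected, the descent stays in $U$. Hence Step 4 is well defined.

Now suppose that Step 5 begins with $z\in P$, with all cells meeting $\partial P$ evaluated, and with (6) valid. These conditions hold after Step 4. By (6), $z$ lies in no evaluated cell. So $z$ is interior to $P$, and $P$ is not a cell.

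All newly evaluated cells lie in $P$, and the one containing $z$ has $F<F_*-5a$. The next descent therefore starts in $P$, at a value below $F_*-4a$. It cannot meet $\partial P$, where $f\ge F_*-a$. Unless the algorithm stops, the same conditions then hold for a child of $P$. This can happen fewer than $J$ times. □

**Lemma 3.5** *The cells evaluated in Step 1 have expected weight $O(J^2B)$. If fewer than $R^\alpha$ cells are marked, the other evaluated cells have weight $O(J^2B)$.*

*Proof* All dyadic cubes of a given size $w\ge R$ together contribute at most $(K/w)^nw^{4/3}\le K^nR^{-\alpha}=O(B)$ to any weight. So fix a size $w<R$.

In one percolation sample, the expected contribution of this size is at most

$$(K/w)^n(w/R)^\alpha w^{4/3}=K^nR^{-\alpha}=O(B).$$

Summing over sizes and samples proves the first assertion.

Suppose now that fewer than $R^\alpha$ cells are marked. Every full cube has size less than $R$, and there are at most $(R/u)^\alpha$ full cubes of size $u$. Call a full cube *large* if $u\ge w$ and *small* otherwise. The number of dyadic cubes of size $w$ that meet the boundary of a large full cube is

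$$O\Bigl(\sum_{w\le u<R}(R/u)^\alpha(u/w)^{n-1}\Bigr)=O\bigl((R/w)^{n-1}\bigr), \tag{7}$$

where $u$ runs over powers of two. Since $\alpha>1$, the sizes of all full cubes add up to $O(R^\alpha)$.

Let $U_w$ be the union of the small full cubes and the boundaries of the large ones. Every cell evaluated in Steps 2 and 3 meets $U_w$. Each marked cell after the first meets the boundary of a cube that was already full. By induction on the order of marking, every component of $U_w$ meets the first marked cell or the boundary of a large full cube.

Let $P$ be a dyadic cube of size $w$ that meets $U_w$, and let $3P$ be its concentric threefold enlargement. By (7), there are $O((R/w)^{n-1})$ such cubes for which $3P$ meets the first marked cell or the boundary of a large full cube. For any other $P$, a chain of small full cubes leads from $P$ out of $3P$. The small full cubes meeting $3P$ then have total size at least $w$. Each small full cube meets $O(1)$ of the enlargements, so there are $O(R^\alpha/w)$ cubes $P$ of this kind.

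The contribution of size $w$ from Steps 2 and 3 is therefore

$$O\bigl((R/w)^{n-1}w^{4/3}+R^\alpha w^{1/3}\bigr)=O(R^{n-1})=O(B).$$

Each execution of Step 5 involves $O((R/w)^{n-1})$ further cubes of size $w$ and adds $O(B)$. There are at most $J$ executions and at most $J$ sizes. □

**Theorem 3.1** *Let $n\ge3$ be fixed, let $X$ be a cube of side $D$, and let Assumption 1 hold. With probability at least $2/3$, an $\varepsilon$-stationary point is found in*

$$\tilde O\bigl(1+(LD/\varepsilon)^{\theta_n}\bigr)$$

*gradient evaluations and no function evaluations.*

*Proof* Run Algorithm 2.2. By Markov's inequality and Lemmas 3.3 and 3.5, the evaluated cells of the ideal run have weight $O(J^2B)$ with probability at least $0.9$. By Lemma 3.4 and (4), all descents together cost $O(JB)$. The ideal run thus ends within $O(J^3B)\le2^{3J}$ evaluations. Lemma 3.2 transfers this conclusion to the actual run. □

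**Theorem 3.2** *Let $X=R^3$ and let Assumption 1 hold. With probability at least $2/3$, problem (1) is solved in*

$$\tilde O\bigl(1+(L\Delta/\varepsilon^2)^{9/10}\bigr)$$

*gradient evaluations and no function evaluations.*

*Proof* In normalized variables, put $\tilde f(x)=f(x)+\sqrt{1+\|x-x_0\|^2}$. Its gradient is 2-Lipschitz and differs from $g$ by at most 1 in norm. Apply Algorithm 2.2 to $\tilde f$, with accuracy 1, on the cube with centre $x_0$ and side $6T$. Since $\theta_3=9/10$, the cost is $\tilde O(T^{9/10})$.

By Lemma 3.4, the output $x$ satisfies $\tilde f(x)\le\tilde f(x_0)+O(T^{9/10})$. Hence $\|x-x_0\|\le2T$ for large $T$. The projected step from $x$ has length at most $1/2$, so it ends in the interior of the cube and the projection is inactive. Therefore $\|\nabla\tilde f(x)\|\le1$ and $\|g(x)\|\le2$. Starting with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. □

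### 3.3 The space $R^4$

Define the *gain* from $x$ to $y$ by

$$G(x,y)=f(x)-f(y)-\|x-y\|/4 .$$

It satisfies $G(x,z)\ge G(x,y)+G(y,z)$. By Lemma 3.1, a gradient path gains at least one quarter of its length. For $H>0$, let $\Omega(x,H)$ be the set of points within distance $\sqrt H$ of the sublevel set $\{z:f(z)\le f(x)+H\}$.

**Lemma 3.6** *A probe at $x$ with admissible parameters $(r,\tau,m)$ has the following properties.*

(a) *A returned point $v$ satisfies $G(x,v)\ge\tau/2$.*

(b) *If some $z\in C$ has $G(x,z)\ge\tau$ and $\operatorname{dist}(z,Y)\le\sqrt\tau/8$, the probe returns a point or aborts.*

(c) *The probe cannot abort at its first stage. At each later stage, $s\ge\sqrt\tau/8$, and all points within distance $s$ of a member of $\mathcal F$ belong to $\Omega(x,36s^2)$.*

*Proof* Here $o=x$ and $a=4s^2$, so (a) follows from (5).

In (b) we have $f(z)\le f(x)$. By (5), a cell containing $z$ is never discarded, and so $\mathcal F$ contains such a cell at every stage. At the last stage $s\le\sqrt\tau/8$, and this cell satisfies

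$$F(Q)+4s^2+\|v(Q)-x\|/4\le-\tau+8s^2+s/2\le-\tau/2 .$$

For (c), the first stage has weight $1\le\tau/M$. The lower bound on $s$ holds because $s$ and $\sqrt\tau/8$ are powers of two. The parent of a member of $\mathcal F$ has diameter $4s$ and was not discarded. By (5), it contains a point with value at most $f(x)+32s^2$. □

By (a), every iteration of Algorithm 2.4 gains at least $1/4$. Consequently there are at most $4T+1$ iterates, and

$$G(x_i,x_j)\ge(j-i)/4\quad(i<j),\qquad\sum_k\|x_{k+1}-x_k\|\le4T. \tag{8}$$

Call a nonstationary point $x$ *fast* if at least one of the following holds:

- $\lceil\sqrt T\rceil$ trial gradient steps from $x$ reveal a stationary point;
- some admissible probe at $x$ returns a point with probability at least $1/2$.

Call the other nonstationary points *slow*. Probes use fresh randomness, so this classification does not depend on the history of the run.

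**Lemma 3.7** *There is an absolute constant $\gamma\in(0,1/4)$ such that, for all sufficiently large $T$, every ideal run has at most $T/M$ slow iterates.*

*Proof* Fix a run with more than $T/M$ slow iterates. Probabilities below refer to new probes at fixed points of this run.

Write $A\lesssim A'$ if $A\le M^{b}A'$ for an absolute constant $b$ independent of $\gamma$. For large $T$, this notation absorbs constants and powers of $J$. Only finitely many exponents $b$ occur, and $\gamma$ is chosen after them.

We say that $\mathcal P(p,H)$ holds if there are a set $S$ of slow iterates with $|S|\gtrsim T$ and measurable sets

$$E_x\subset\Omega(x,H)\cap\{y:\|y-x\|\le H\},\qquad x\in S,$$

such that

$$\operatorname{vol}\Bigl(\bigcup_{x\in S'}E_x\Bigr)\gtrsim|S'|\,H^p\qquad\text{for every }S'\subset S. \tag{9}$$

We shall establish this for $p=21/10$ and then increase $p$ until a contradiction results.

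*Part 1: grouping the iterates.* Let $S$ be a set of iterates with $|S|\ge T/M^{b}$, and let $1\le r\le T/8$. Partition $R^4$ into half-open cubes of side $r$. By (8), only $O(T/r)$ of them contain iterates.

There is a power of two $q$ such that the cubes containing at least $q$ and fewer than $2q$ points of $S$ together contain at least $|S|/(J+2)$ points. It follows that

$$q\ge r/M^{b+1}. \tag{10}$$

In our applications $q\ge M^2$. In each selected cube, call the first $q/4$ points of $S$ *early* and the last $q/4$ points *late*. There are $\gtrsim T$ early points.

Let $\tau$ be the largest power of four not exceeding $q/16$. It lies in the admissible range. By (8), an early point $x$ and a late point $y$ of the same cube satisfy

$$\|x-y\|_\infty\le r,\qquad G(x,y)\ge q/8\ge2\tau. \tag{11}$$

Suppose that, at every early point, a probe $(r,\tau,m)$ aborts with probability at least $1/4$. There are at most $J$ stages. So there are a common side $s$ and $\gtrsim T$ early points at which the probe aborts at side $s$ with probability at least $1/(4J)$. For these points put

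$$E'_x=\Omega(x,36s^2)\cap C,\qquad H'=\max\{36s^2,8r\},$$

where $C$ is the cube of the probe at $x$. Lemma 3.6(c) and (10) give

$$r\lesssim s^2\le H'\lesssim s^2\lesssim r^2. \tag{12}$$

Each point of $R^4$ belongs to $O(q)$ of the sets $E'_x$. Therefore

$$\operatorname{vol}(E'_x)/q\gtrsim s^{2p'}\text{ for all these }x\quad\Longrightarrow\quad\mathcal P(p',H'). \tag{13}$$

*Part 2: the initial exponent.* Apply Part 1 to all slow iterates, with $r$ the largest power of two not exceeding $T^{1/100}$. Let $x$ and $y$ be as in (11). Since $y$ is slow, its gradient path has at least $\sqrt T$ steps. Every point $z$ of this path has $G(x,z)\ge\tau$.

The path must reach $\|z-x\|_\infty=3r$. Otherwise $C$ would contain a point with gain at least $\sqrt T/4$ from $x$. Let $\tau'$ be the largest power of four not exceeding $\sqrt T/4$. Since $16r\le\sqrt{\tau'}/8$, Lemma 3.6 shows that the probe $(r,\tau',0)$ would always return a point at its first stage. This is impossible because $x$ is slow.

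The path therefore meets the set $Y$ of the probe $(r,\tau,0)$ for every $t$. As $x$ is slow, Lemma 3.6(b) shows that this probe aborts with probability at least $1/2$. Choose $s$ and $E'_x$ as in Part 1.

The number of dyadic cubes of side $\sigma\ge s$ that contain a member of $\mathcal F$ is $O(\min\{|\mathcal F|,(r/\sigma)^3\})$. This is $O(|\mathcal F|^{5/9}(r/\sigma)^{4/3})$, and so

$$W(\mathcal F)\lesssim|\mathcal F|^{5/9}(r/s)^{4/3}.$$

An abort means $W(\mathcal F)>\tau/M\gtrsim q$. Hence it forces $|\mathcal F|\gtrsim q^{9/5}(s/r)^{12/5}$.

All members of $\mathcal F$ lie in $E'_x$. This set contains at most $\operatorname{vol}(E'_x)/s^4$ cells, and a fixed cell is within distance $s$ of $Y$ with probability $O(s/r)$. Markov's inequality gives

$$\operatorname{vol}(E'_x)\gtrsim rs^3q^{9/5}(s/r)^{12/5}.$$

Using $q\gtrsim r$ and $r\lesssim s^2$, we obtain

$$\operatorname{vol}(E'_x)/q\gtrsim s^{27/5}r^{-3/5}\gtrsim s^{21/5}.$$

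By (12) and (13), $\mathcal P(21/10,H_1)$ holds for some $H_1$ with $T^{1/100}\le H_1\lesssim T^{1/50}$.

*Part 3: increasing the exponent.* Suppose that $\mathcal P(p,H)$ holds, where $2\le p\le3$ and $T^{1/100}\le H\le T^{1/3}$. Apply Part 1 to its set $S$. By (10), we can choose a power of two $r$ with $H\le r\lesssim H$ so that $q\ge M^2H$. Then $\tau\ge64H$.

Fix an early point $x$, and let $E$ be the union of the sets $E_y$ over the late points $y$ of its cube. For $e\in E_y$ there is a point $z$ with $\|z-e\|\le\sqrt H$ and $f(z)\le f(y)+H$. Both $e$ and $z$ lie in the cube $C$ of side $8r$ around $x$. Moreover,

$$G(x,z)\ge G(x,y)+G(y,z)\ge2\tau-2H\ge\tau .$$

Thus Lemma 3.6(b) applies whenever $Y$ meets $E$.

By (9), $\operatorname{vol}(E)\gtrsim qr^p$. There is consequently a power of two

$$m\lesssim r^{4-p}/q,$$

common to all early points, for which $Y$ meets $E$ with probability at least $3/4$. For small $\gamma$, the triple $(r,\tau,m)$ is admissible. As $x$ is slow, its probe aborts with probability at least $1/4$. Choose $s$ and $E'_x$ as in Part 1.

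Let $Z$ count the sample points in $E'_x$. By Lemma 3.6(c), $|\mathcal F|=O(Z)$ at side $s$. The number of dyadic cubes of side $\sigma$ that contain a member of $\mathcal F$ is $O(\min\{Z,(r/\sigma)^4\})$. Hence

$$W(\mathcal F)\lesssim Z^{2/3}(r/s)^{4/3},$$

and an abort forces $Z\gtrsim q^{3/2}s^2/r^2$. Since $\mathbb EZ=m\operatorname{vol}(E'_x)/(8r)^4$, Markov's inequality gives

$$\operatorname{vol}(E'_x)\gtrsim q^{5/2}s^2r^{p-2}. \tag{14}$$

The left side is at most $(8r)^4$, and $q\gtrsim r$. Together with (12), this yields

$$r\lesssim s^2\lesssim r^{7/2-p}. \tag{15}$$

From (14) and (15),

$$\operatorname{vol}(E'_x)/q\gtrsim s^2r^{p-1/2}\gtrsim s^{2p'},\qquad p'=\frac6{7-2p}.$$

So $\mathcal P(p',H')$ holds with $H\le H'\lesssim H^2$.

*Part 4: the contradiction.* Starting from Part 2, four applications of Part 3 produce the exponents

$$\frac{21}{10},\quad\frac{15}{7},\quad\frac{42}{19},\quad\frac{114}{49},\quad\frac{294}{115}.$$

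All corresponding values of $H$ are $\lesssim T^{16/50}$, so they are at most $T^{1/3}$ when $\gamma$ is small. Apply Part 3 once more, with $p=294/115>5/2$. Then (15) gives $r^{p-5/2}\le T^{b\gamma}$ for an absolute constant $b$, while $r\ge T^{1/100}$. This is false for sufficiently small $\gamma$. □

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Let $X=R^4$ and let Assumption 1 hold. With probability at least $2/3$, problem (1) is solved in*

$$O\bigl(1+(L\Delta/\varepsilon^2)^{1-c/2}\bigr)$$

*gradient evaluations and no function evaluations.*

*Proof* Consider the ideal run of Algorithm 2.4, and let $\nu=O(J^3)$ be the number of choices in its Step 2.

At a fast iterate of the first kind, the algorithm stops with conditional probability at least $1/(\nu\sqrt T)$. The expected number of such iterates is at most $\nu\sqrt T$.

At a fast iterate of the second kind, Lemma 3.6(a) shows that the conditional expected decrease of $f$ is at least

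$$\frac1\nu\cdot\frac M\tau\cdot\frac12\cdot\frac\tau2=\frac M{4\nu}.$$

The values $f(x_k)$ never increase, and their total decrease is at most $T$. The expected number of these iterates is therefore at most $4\nu T/M$.

By Lemma 3.7 there are at most $T/M$ slow iterates. The expected number of iterations is thus $O(J^3T^{1-\gamma})$.

A probe has at most $J$ stages, so it costs $O(J^2\tau/M)$ by Lemma 3.2. It is run with probability $M/\tau$. The trial gradient steps have expected cost $O(1)$. Hence each iteration has conditional expected cost $O(J^2)$, and the expected total cost is $O(J^5T^{1-\gamma})$.

By Markov's inequality, the ideal run ends within $O(T^{1-\gamma/2})$ evaluations with probability at least $0.9$. Lemma 3.2 now proves the theorem with $c=\gamma$. □

Every output is verified by a gradient evaluation. In all three theorems, restarting whenever the stated budget is exhausted therefore gives success probability $1-\delta$ at an extra factor $O(\log(1/\delta))$.

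## 4 Comparison with earlier bounds

Table 1 lists exponents of $1/\varepsilon$, with logarithms ignored. On the cube the reference method is cut and flow [8], which uses function values and has exponent $(2n-2)/(n+1)$. The inequality $\theta_n<(2n-2)/(n+1)$ is equivalent to $n>7/3$, so it holds in every dimension covered by Theorem 3.1.

**Table 1** Exponents for functions with Lipschitz gradient

| Domain | Reference method | Its exponent | This paper (randomized, gradients only) |
|---|---|---|---|
| $R^3$ | gradient descent | $2$ | $9/5$ |
| $R^4$ | gradient descent | $2$ | $2-c$ |
| cube, $n=3$ | cut and flow | $1$ | $9/10$ |
| cube, $n=4$ | cut and flow | $6/5$ | $36/35$ |
| cube, $n=5$ | cut and flow | $4/3$ | $60/53$ |
| cube, $n=6$ | cut and flow | $10/7$ | $45/37$ |

The comparison also holds when stationarity on the cube is measured by the KKT residual. If $x$ is $\varepsilon$-stationary and $x^+=\Pi(x-g(x)/L)$, then $-g(x^+)$ is within $2\varepsilon$ of the normal cone at $x^+$. We claim no improvement over randomized methods that have access to function values, such as that of [10].

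## 5 Conclusions

For functions that are bounded below and have a Lipschitz gradient, gradient descent is not optimal among randomized gradient-only methods in dimensions three and four. With [5, 6], this shows that its exponent can be improved in every dimension $n\le4$, without monotonicity, higher smoothness or function values. By [5], randomization is necessary for any such improvement.

These are worst-case evaluation bounds, and we make no claim about practical speed. The constant $c$ obtained from the proof is very small, and we have not shown that any of our exponents is optimal. We also have not decided whether the exponent 2 can be improved in $R^5$, the one dimension between our results and the randomized lower bounds reported in [10].

## References

1. Huang, Y, Liu, C: Dai-Kou type conjugate gradient methods with a line search only using gradient. *J. Inequal. Appl.* (2017)
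2. Dong, YD: A practical PR+ conjugate gradient method only using gradient. *Appl. Math. Comput.* **219**, 2041-2052 (2012)
3. Dai, YH, Kou, CX: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. *SIAM J. Optim.* **23**, 296-320 (2013)
4. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. *Math. Program.* **184**, 71-120 (2020)
5. Chewi, S, Bubeck, S, Salim, A: On the complexity of finding stationary points of smooth functions in one dimension. In: *Algorithmic Learning Theory* (2023)
6. Zhou, H, Sugiyama, M, Suzuki, T: Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. Preprint, arXiv:2610.02791
7. Vavasis, SA: Black-box complexity of local minimization. *SIAM J. Optim.* **3**, 60-80 (1993)
8. Bubeck, S, Mikulincer, D: How to trap a gradient flow. In: *Conference on Learning Theory* (2020)
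9. Hollender, A, Zampetakis, M: The computational complexity of finding stationary points in non-convex optimization. In: *Conference on Learning Theory* (2023)
10. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959
11. Haber, S: A modified Monte-Carlo quadrature. *Math. Comput.* **20**, 361-368 (1966)
12. Aldous, D: Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* **11**, 403-413 (1983)
13. Lyons, R: Random walks, capacity and percolation on trees. *Ann. Probab.* **20**, 2043-2088 (1992)
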